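\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\bR{\mathbf{R}}
\def\bE{\mathbf{E}}
\def\cN{\mathcal{N}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\Risk{\mathrm{Risk}}
\def\Opt{\mathrm{Opt}}
\def\Bnd{\mathrm{Bnd}}
\def\Prob{\mathrm{Prob}}
\def\TV{\mathrm{TV}}
\def\e{\mathrm{e}}
\def\qed{\hfill$\Box$}

\title{Hardest $k$-Point Subproblems and Computable Risk Bounds\\ for Linear Forms on Unions of Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Juditsky and Nemirovski showed that the minimax risk of recovering a linear form on a union of $I$ convex compact sets can be bracketed by convex optimization, at the price of a factor $O(\ln I)$ in the sample size. Their lower bound uses two signals. We determine how far this can be improved when the confidence level is fixed.

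First, in the Gaussian scheme with $m$-dimensional observations, the worst-case factor in sample size lost by passing to the hardest $k$-point subproblem is of exact order
\[
1+\min\left\{\frac{m}{\ln k},\ \frac{\ln I}{\ln k}+\sqrt{\ln I}\right\},
\]
the risks being compared up to any fixed factor larger than one. Thus, when $m\geq\ln I$, additional points reduce the loss to $\sqrt{\ln I}$ and then stop helping until $\ln k$ reaches $m/\sqrt{\ln I}$.

Second, under the Exponential Time Hypothesis, no polynomial time algorithm brackets the minimax risk with loss $o(\ln I)$ in the Gaussian or the Poisson scheme, even when the sets are polytopes. For polytopes in the Gaussian scheme, the loss $(\delta+o(1))\ln I$ is attainable in polynomial time for every fixed $\delta>0$.
\end{abstract}

\section{Introduction}
Suppose that a signal $x$ lies in one of $I$ given convex compact sets $X_i\subset\bR^n$, and that a linear form $g^Tx$ is to be estimated from independent observations
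\begin{equation}\label{obs}
\omega_t=Ax+\xi_t,\quad 1\leq t\leq K\qquad[A\in\bR^{m\times n},\ \xi_t\sim\cN(0,I_m)].
\end{equation}
Fix $\epsilon\in(0,1/2)$, and let $\Risk^*(K)$ be the best accuracy which can be guaranteed with probability $1-\epsilon$. Juditsky and Nemirovski \cite[Propositions 3.1, 3.2]{JN18} solve $I^2$ convex programs and obtain, along with an estimate, a number $\Opt(K)$ such that
\begin{equation}\label{JN}
\Risk^*(K)\leq\Opt(K)\leq\Risk^*(\bar K)\quad\hbox{whenever}\quad K>\frac{2\ln(2I/\epsilon)}{\ln([4\epsilon(1-\epsilon)]^{-1})}\,\bar K.
\end{equation}
Their result covers all observation schemes (o.s.'s) which are good in the sense of \cite{GJN}, in particular the Poisson one.

The right inequality in (\ref{JN}) is proved by exhibiting two signals which are hard to tell apart. On a single convex set two signals are known to be enough: see \cite{Don} for the Gaussian o.s., and \cite{JN09,PW} for other models. For $I$ pairwise intersecting convex sets in the Gaussian o.s., Cai and Low \cite{CL} showed that the two-point bound gives the minimax risk within a factor $O(\sqrt{\ln I})$, and that this factor can occur. So the logarithm in (\ref{JN}) cannot be removed while the lower bound uses two signals. The related constructions of \cite{GJN,JN21} are also built from pairwise comparisons. This leaves two ways to improve (\ref{JN}): to use more signals, or to use some entirely different efficient computation. We find the limits of both.

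\begin{itemize}
\item {\sl More signals.} In the Gaussian o.s., the hardest subproblem with $k$ signals determines the minimax risk up to a factor of order
\begin{equation}\label{Theta}
\Theta(I,k,m)=1+\min\left\{\frac{m}{\ln k},\ \frac{\ln I}{\ln k}+\sqrt{\ln I}\right\}
\end{equation}
in the sample size, and this order is exact for all $I$, $k$, $m$. One might expect that a signal for each set, or for each pair of sets, captures the difficulty of the problem up to a constant. This is false. No number of signals depending on $I$ alone brings the worst-case loss below the order $\sqrt{\ln I}$.
\item {\sl Other computations.} Under the Exponential Time Hypothesis, no polynomial time algorithm satisfies (\ref{JN}) with $o(\ln I)$ in place of the logarithmic factor, in either the Gaussian or the Poisson o.s. In the Gaussian o.s.\ with polyhedral sets, the coefficient of $\ln I$ can be made arbitrarily small in polynomial time, if the risks are compared up to a fixed factor larger than one.
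\end{itemize}
To our knowledge, the dependence on $k$ has not been determined before, and the order of (\ref{JN}) was not known to be optimal among all efficiently computable risk bounds. Our constants depend on $\epsilon$, and we make no attempt to optimize them.

Section \ref{sec:prelim} fixes the notation. Subproblems with $k$ signals are treated in Section \ref{sec:k}, and computable bounds in Section \ref{sec:comp}. The longer proofs are collected in the Appendix.

\section{Preliminaries: risks and mixtures}\label{sec:prelim}
\subsection{Problems and risks: definitions}
As in \cite{JN18}, each set $X_i$ may have its own affine encoding $A_i:\bR^n\to\bR^m$. Only the convex compact sets
\[
S_i=\{(A_i(x),g^Tx):x\in X_i\}\subset\bR^m\times\bR
\]
matter, and every collection of nonempty convex compact sets in $\bR^m\times\bR$ arises in this way. We therefore call $S_1,\dots,S_I$, $I\geq2$, a {\sl problem}, and points $s=(\mu(s),g(s))$ of $S=\bigcup_iS_i$ {\sl signals}.

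We see $K$ independent observations. In the {\sl Gaussian o.s.}\ they are drawn from $\cN(\mu(s),I_m)$. In the {\sl Poisson o.s.}\ $\mu(s)$ is positive, and the observations have independent Poisson entries with mean vector $\mu(s)$. An estimate $\widehat g$ is {\sl $(\rho,\epsilon)$-reliable on} $F\subset S$ if $\Prob_s\{|\widehat g-g(s)|>\rho\}\leq\epsilon$ for all $s\in F$. We denote by $\Risk(F;K)$ the infimum of $\rho$ for which such an estimate exists, and set $\Risk^*(K)=\Risk(S;K)$. The tolerance $\epsilon\in(0,1/2)$ is fixed throughout.

Estimates may be randomized. In the Gaussian o.s.\ this changes nothing when $K\geq2$, since the differences of the observations supply the randomization. By sufficiency, $K$ Gaussian observations are then equivalent to the single observation $\sqrt K\mu(s)+\xi$; here and below $\xi$ is a standard Gaussian vector. We use this form to define Gaussian risks for all real $K>0$. They are nonincreasing in $K$.

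We write $|\cdot|$ for the Euclidean norm and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$.

\subsection{Two standard facts}
The first fact is Le Cam's bound for two mixtures, cf.\ \cite[Chapter 2]{Tsy}.
\begin{lemma}\label{lem:lecam}
Let $\pi,\pi'$ be distributions on finite sets $F,F'\subset S$ such that $|g(s)-g(s')|\geq2d$ for all $s\in F$, $s'\in F'$. If the laws of the $K$ observations under the priors $\pi$ and $\pi'$ are at $\TV$-distance less than $1-2\epsilon$, then $\Risk(F\cup F';K)\geq d$.
\end{lemma}
Indeed, for a $(\rho,\epsilon)$-reliable estimate with $\rho<d$, the event $\{\mathrm{dist}(\widehat g,g(F))\leq\rho\}$ would have probability at least $1-\epsilon$ under $\pi$ and at most $\epsilon$ under $\pi'$.

The second fact is a simple form of soft covering \cite{Wyn,HV}.
\begin{lemma}\label{lem:sample}
Let $\zeta$ be a random vector, independent of $\xi$, with values in a ball of radius $r$. Let $P$ be the law of $\zeta+\xi$, and let $\widehat P=N^{-1}\sum_{a\leq N}\cN(\zeta_a,I_m)$, where $\zeta_a$ are independent copies of $\zeta$. Then
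\[
\bE\,\TV(\widehat P,P)\leq\tfrac12\sqrt{(\e^{r^2}-1)/N}.
\]
\end{lemma}
Indeed, center the ball at the origin, and let $L_\zeta$ be the density of $\cN(\zeta,I_m)$ w.r.t.\ $\cN(0,I_m)$. In the $L_2$-norm of the latter measure, $2\TV(\widehat P,P)\leq\|N^{-1}\sum_aL_{\zeta_a}-\bE L_\zeta\|$. The expected square of the right hand side is $(\bE\e^{|\zeta|^2}-\|\bE L_\zeta\|^2)/N\leq(\e^{r^2}-1)/N$.

\section{Bounding the minimax risk by $k$-point subproblems}\label{sec:k}
\subsection{The problem}
In this section the o.s.\ is Gaussian. For an integer $k\geq2$, the risk of the {\sl hardest $k$-point subproblem} is
\[
\Risk^{(k)}(K)=\sup\{\Risk(F;K):F\subset S,\ \mathrm{Card}\,F\leq k\}\leq\Risk^*(K).
\]
This is the best lower bound on $\Risk^*(K)$ obtainable from priors with $k$ atoms in total, whichever inequality is used to analyze them. The proof of (\ref{JN}) in \cite{JN18} in fact shows that $\Opt(K)\leq\Risk^{(2)}(\bar K)$. We ask how large $K/\bar K$ must be for $\Risk^{(k)}(\bar K)$ to control $\Risk^*(K)$.

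\subsection{Main result}
\begin{proposition}\label{prop:main}
Let $I\geq2$, $k\geq2$, $m\geq1$, and let $\Theta=\Theta(I,k,m)$ be given by {\rm(\ref{Theta})}.

{\rm(i) [upper bound]} For every $\gamma>1$ there is $C=C(\epsilon,\gamma)$ such that for every problem with $I$ sets and $m$-dimensional Gaussian observations,
\[
K\geq C\,\Theta\,\bar K\quad\Rightarrow\quad\Risk^*(K)\leq\gamma\,\Risk^{(k)}(\bar K).
\]

{\rm(ii) [lower bound]} There is $c=c(\epsilon)>0$ such that whenever $\bar K<K\leq c\,\Theta\,\bar K$, there exists a problem with $I$ polytopes, $m$-dimensional Gaussian observations and $g(S)=\{0,1\}$ for which
\[
\Risk^{(k)}(\bar K)=0,\qquad\Risk^*(K)=1/2.
\]
\end{proposition}
The two parts are proved in Sections \ref{A:upper} and \ref{A:lower}. In (ii), every $k$-point subproblem is solved exactly, with probability $1-\epsilon$, from $\bar K$ observations. On the whole of $S$, no estimate using $K$ observations is better than the constant $1/2$.

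When $m\geq\ln I$, there are three regimes:
\[
\Theta\asymp\left\{\begin{array}{ll}
\ln I/\ln k,&\ln k\leq\sqrt{\ln I},\\
\sqrt{\ln I},&\sqrt{\ln I}\leq\ln k\leq m/\sqrt{\ln I},\\
1+m/\ln k,&\ln k\geq m/\sqrt{\ln I}.
\end{array}\right.
\]
In the worst case, then, $\exp(\sqrt{\ln I})$ signals, far fewer than there are sets, do as well as $\exp(m/\sqrt{\ln I})$ signals.

To prove (i), we follow the posterior of a hard prior along a Brownian observation path, which is the device known as stochastic localization \cite{El13,EM}. We draw two signals from the final posterior. Each is then replaced by its conditional mean given the indices of both sets and an initial part of the path. Convexity keeps these means in $S$, and an entropy bound confines them to a ball of squared radius $O(\ln I/K)$. The main step shows that the averaged signals remain hard to distinguish when $K/\bar K\gg\sqrt{\ln I}$. Lemma \ref{lem:sample} then selects $k$ of them.

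\subsection{The chain example}
\subsubsection{Outline}
The example behind (ii) has blue signals ($g=1$) and red signals ($g=0$). The observation is split into blocks $0,1,\dots,D$ of geometrically growing signal strength. In each block a signal is a convex combination of nearly orthogonal unit vectors. Such a combination is long only if its weights are concentrated, and its length can be estimated by a $\chi^2$ statistic. A $\chi^2$ statistic in dimension $n$ detects energy of order $\sqrt n$ \cite{IS}, and this is the source of the square root in (\ref{Theta}).

Nonconvexity is used only once: a blue signal is forced to be long in block 0. A red signal imitating it must be long there too, so its weights are concentrated. The same weights put a long vector in block 1, which the blue signal must now match. This puts a long blue vector in block 2, and so on. In block $D$ the two signals are far apart, and a union bound separates any $k$ signals. On the other hand, the mixtures over {\sl all} vertices are close to one and the same product distribution.

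\subsubsection{Construction}
The parameters are a real $h\geq1$ and an integer $D\geq0$. Set
\[
h_t=32^th,\quad M_t=\lceil\e^{h_t}\rceil\quad(0\leq t\leq D+1),\qquad
\kappa_t=\frac{2^{-t}+2^{t-D}}{40},\quad n_t=\left\lceil\frac{200h_t}{\kappa_t^2}\right\rceil\quad(0\leq t\leq D).
\]
{\sl Block} $t$, $0\leq t\leq D$, is $\bR^{n_t}$. {\sl Link} $t$, $0\leq t\leq D+1$, is a list of pairs of unit vectors $(a^t_j,b^t_j)$, $1\leq j\leq M_t$, with $a^t_j$ in block $t-1$ and $b^t_j$ in block $t$. The vectors $a^0_j$ and $b^{D+1}_j$ are absent. A probability vector $p^t\in\bR^{M_t}$ on link $t$ {\sl fills} the adjacent blocks with
\[
u_{t-1}=\sum_jp^t_ja^t_j,\qquad u_t=\sum_jp^t_jb^t_j.
\]
The even links together fill each block exactly once, and so do the odd links. Every signal has
\[
\mu=\left[\tfrac12\sqrt{h_0}\,u_0;\ \dots;\ \tfrac12\sqrt{h_D}\,u_D\right].
\]
\begin{itemize}
\item {\sl Red} signals have $g=0$ and are filled by arbitrary probability vectors on the odd links. They form one polytope.
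\item {\sl Blue} signals have $g=1$ and are filled by probability vectors on the even links, with the restriction that $p^0$ is a vertex of the simplex. They form $M_0$ polytopes.
\end{itemize}
Since $n_t\leq201\cdot40^2\cdot8^{t-D}h_D$, the dimension of the observation is at most $C_0h_D$, where $C_0=4\cdot10^5$.

\begin{lemma}\label{lem:chain}
Let $h\geq1$ satisfy $2\e^{-h/4}<1-2\epsilon$, and let $c_1=10^{-12}\epsilon$. For every $D$ the links can be chosen so that

{\rm(a)} $\Risk^*(1)=1/2$;

{\rm(b)} if $\theta\geq1$ and $k\geq2$ satisfy $\theta\ln k\leq c_1h_D$, and either $D=0$ or $\theta^2\leq c_1h$, then on every set of at most $k$ signals $g$ can be recovered exactly, with probability at least $1-\epsilon/2$, from the observation $\theta^{-1/2}\mu+\xi$.
\end{lemma}
The proof is in Section \ref{A:lower}.

\subsection{Illustration: sets with a common point}
When the sets share a point, a factor in the sample size turns into a factor in the risk. For $k=2$ and $m\geq\ln I$, the next statement gives the order $\sqrt{\ln I}$ found in \cite{CL}. For large $k$ and $m$, the factor levels off at $(\ln I)^{1/4}$.
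\begin{proposition}\label{prop:star}
There are positive $c,C$ depending only on $\epsilon$ with the following property. Every problem with $m$-dimensional Gaussian observations whose $I$ sets $S_i$ have a common point satisfies
\[
\Risk^*(K)\leq C\sqrt{\Theta(I,k,m)}\,\Risk^{(k)}(K).
\]
Conversely, for all $I,k,m,K$ there is such a problem, with observations of dimension $m+1$, for which $\Risk^*(K)$ is positive and at least $c\sqrt{\Theta(I,k,m)}\,\Risk^{(k)}(K)$.
\end{proposition}
The proof is in Section \ref{A:star}.

\section{Computing risk bounds}\label{sec:comp}
\subsection{Setting}
Now let the $X_i$ be polytopes given by rational linear inequalities, and let $A_i$ and $g$ be rational. Consider a deterministic algorithm which receives these data, a positive integer $K$ and a rational $\nu>0$, and returns a number $\Bnd$ in time polynomial in the length of its input. We call it an {\sl efficient risk bound with loss $\theta(\cdot)$ and factor $\gamma$} if, for all inputs and all positive integers $\bar K$,
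\begin{equation}\label{bnd}
\Risk^*(K)\leq\Bnd,\qquad\hbox{and}\qquad K\geq\theta(I)\bar K\ \Rightarrow\ \Bnd\leq\gamma\,\Risk^*(\bar K)+\nu.
\end{equation}
Relation (\ref{JN}) is a guarantee of this form with $\gamma=1$ and $\theta(I)=O(\ln I)$.

The Exponential Time Hypothesis (ETH) asserts that for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$. We use only the following consequence, cf.\ \cite{CHKX}:
\begin{quote}
(H) There is no constant $a$ such that for every fixed $q$, the presence of a $q$-clique in an $n$-vertex graph can be decided in time $O(n^a)$.
\end{quote}
To see that ETH implies (H), split the vertices of an $N$-vertex graph into $q$ groups and list the proper 3-colorings of each group. This reduces 3-colorability to a $q$-clique problem with at most $q3^{\lceil N/q\rceil}$ vertices. If (H) failed, 3-colorability could be decided in time $O(2^{\delta N})$ for every $\delta>0$, which contradicts ETH by \cite{IPZ}.

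\subsection{Main result}
\begin{proposition}\label{prop:hard}
Assume {\rm(H)}.

{\rm(i) [sample size]} Neither in the Gaussian nor in the Poisson o.s.\ is there an efficient risk bound with loss $\theta(I)=o(\ln I)$, whatever the factor $\gamma$.

{\rm(ii) [risk]} On problems whose sets $S_i$ have a common point, no polynomial time algorithm guarantees
\[
\Risk^*(K)\leq\Bnd\leq\theta(I)\,\Risk^*(K)+\nu
\]
with $\theta(I)=o(\ln I)$ in the Poisson o.s., or with $\theta(I)=o(\sqrt{\ln I})$ in the Gaussian o.s.
\end{proposition}
The proof, in Section \ref{A:hard}, rests on a gap theorem of Lin \cite{Lin}. Besides (\ref{JN}), Proposition 3.2 of \cite{JN18} states that $\Opt(K)\leq O(\ln I)\Risk^*(K)$ for pairwise intersecting sets in any good o.s. Under (H), therefore, both claims of that proposition have the best order in $I$ available to an efficient bound. Since linear forms are $1$-convex, the same obstruction applies to risk bounds for the $N$-convex functions of \cite[Section 4]{JN18}.

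Proposition \ref{prop:hard} concerns bounds computed before the data are seen. It says nothing against efficient estimates which come without such a bound.

In the Gaussian o.s., the condition $o(\ln I)$ in (i) cannot be replaced by a small multiple of $\ln I$.
\begin{proposition}\label{prop:alg}
For every $\gamma>1$ there is $C=C(\epsilon,\gamma)$ such that for every fixed $k\geq2$, the Gaussian o.s.\ admits an efficient risk bound with factor $\gamma$ and loss
\[
\theta(I)=C\left(1+\frac{\ln I}{\ln k}+\sqrt{\ln I}\right).
\]
Its running time is $I^k$ times a polynomial (depending on $k$) in the input length.
\end{proposition}
The proof is in Section \ref{A:alg}.

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:main}(i)}\label{A:upper}
We first bound the Gaussian width of a set of gradients. This measure of complexity appears in \cite{El18}, and the entropy inequality is used here much as in \cite{RZ}.
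\begin{lemma}\label{lem:width}
Let $\phi:\bR^m\to[0,1]$ be Borel, $\Phi(a)=\bE\phi(a+\xi)$, and $G\sim\cN(0,I_m)$. For every $c\in\bR^m$ and $r\geq0$,
\[
\bE\sup_{|a-c|\leq r}|G^T\nabla\Phi(a)|\leq\sqrt{2(r^2+1)}.
\]
\end{lemma}
{\bf Proof.} Let $\Phi_1(a)=\bE\phi(a+\xi/\sqrt2)$. Then $|\nabla\Phi_1|\leq\sqrt2\,\bE\max[\xi_1,0]\leq1$, and $\nabla\Phi(a)$ is the mean of $\nabla\Phi_1$ under $\cN(a,\frac12I_m)$. The Kullback--Leibler divergence of this law from $\cN(c,\frac12I_m)$ is $|a-c|^2$. By the Donsker--Varadhan inequality, for $\lambda>0$ and $|a-c|\leq r$,
\[
\lambda|G^T\nabla\Phi(a)|\leq r^2+\ln\bE_{\zeta\sim\cN(c,\frac12I_m)}\exp\{\lambda|G^T\nabla\Phi_1(\zeta)|\}.
\]
The right hand side does not depend on $a$. By Jensen's inequality, its expectation over $G$ is at most $r^2+\ln2+\lambda^2/2$. Take $\lambda=\sqrt{2(r^2+1)}$. \qed

\begin{lemma}\label{lem:witness}
For $\gamma>1$ and $\eta\in(0,1)$ there is $C=C(\epsilon,\gamma,\eta)$ with the following property. Let $K\geq C\Theta(I,k,m)\bar K$, $\Risk^*(K)>\rho>0$, and $N=\lfloor k/2\rfloor$. Then there are signals $s_1,\dots,s_{2N}\in S$ such that

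{\rm(a)} $|g(s_a)-g(s_b)|\geq2\rho/\gamma$ whenever $a\leq N<b$;

{\rm(b)} the vectors $\sqrt{\bar K}\mu(s_a)$ lie in a ball of radius $\sqrt{\ln k}$;

{\rm(c)} the uniform mixtures of $\cN(\sqrt{\bar K}\mu(s_a),I_m)$ over $a\leq N$ and over $a>N$ are at $\TV$-distance at most $\eta$.
\end{lemma}
With $\eta=(1-2\epsilon)/2$, this lemma and Lemma \ref{lem:lecam} give $\Risk^{(k)}(\bar K)\geq\rho/\gamma$ for every positive $\rho<\Risk^*(K)$. This is Proposition \ref{prop:main}(i).

\medskip\noindent{\bf Proof of Lemma \ref{lem:witness}.} Rescaling $\mu$, we assume that $\bar K=1$. We take $C\geq4$, so that $K\geq4$. Below, $O(1)$ stands for constants depending only on $\epsilon,\gamma,\eta$.

\paragraph{1$^0$. Reduction.} Call finitely supported distributions $\pi_1,\pi_2$ on $S$ an {\sl $(r,\Delta)$-pair} if
\begin{itemize}
\item the values of $g$ on the two supports are at distance at least $2\rho/\gamma$;
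\item the values of $\mu$ on both supports lie in one ball of radius $r$;
\item the laws of $\mu+\xi$ under $\pi_1$ and $\pi_2$ are at $\TV$-distance at most $\Delta$.
\end{itemize}
It suffices to find such a pair with $\Delta\leq\eta/2$ and $r^2\leq\beta\ln k$, where $\beta=\eta^2/8$. Indeed, then $\e^{r^2}-1\leq\beta(k-1)\leq2\beta N$. By Lemma \ref{lem:sample}, each of the two laws is within $\eta/4$ of a uniform mixture over $N$ points of the corresponding support.

We shall construct two pairs, one satisfying each of the relations
\begin{align}
r^2&\leq O(1)\ln I/K,&\Delta&\leq O(1)\sqrt{(1+r^2)/K};\label{pair1}\\
r^2&\leq O(1)m/K,&\Delta&\leq\eta/4+O(1)/\sqrt K.\label{pair2}
\end{align}
For large $C$, the first pair is as required when $K\geq C(1+\ln I/\ln k+\sqrt{\ln I})$, and the second when $K\geq C(1+m/\ln k)$. One of these two inequalities holds by assumption.

\paragraph{2$^0$. A hard prior.} Choose $\rho'$ with $\rho<\rho'<\Risk^*(K)$. By compactness, there is a finite $F\subset S$ such that every signal has a neighbor in $F$ whose value of $g$ is within $\rho'-\rho$, and whose law of $K$ observations is within $\epsilon/2$ in $\TV$. No estimate is $(\rho,\epsilon/2)$-reliable on $F$, since it would be $(\rho',\epsilon)$-reliable on $S$. The vectors $(\Prob_s\{|\widehat g-g(s)|>\rho\})_{s\in F}$ of all estimates form a convex set, which is therefore disjoint from $\{v:v_s\leq\epsilon/2\ \forall s\}$. Separating these sets, we get a prior $\pi$ on $F$ under which every estimate errs by more than $\rho$ with probability at least $\epsilon/2$.

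Let $s=(\mu,g)\sim\pi$, let $B$ be an independent standard Brownian motion in $\bR^m$, and put
\[
Y_t=t\mu+B_t,\qquad\cF_t=\sigma(Y_u:u\leq t),\qquad c_t=\bE\{\mu|\cF_t\},\qquad0\leq t\leq K.
\]
The law of $s$ given $\cF_t$ depends on the path only through $Y_t$, and $Y_K$ is equivalent to $K$ observations. Let $s'=(\mu',g')$ be a conditionally independent copy of $s$ given $\cF_K$. Then $(s',Y)$ has the same law as $(s,Y)$. In particular, $B'_t=Y_t-t\mu'$ is a Brownian motion independent of $s'$.

Let $w=\min_a\Prob\{|g-a|>\rho\,|\,\cF_K\}$, so that $\bE w\geq\epsilon/2$. When $w>0$, let $a_0$ be the least number with $\Prob\{g\leq a_0|\cF_K\}\geq w/2$. The posterior mass outside $[a_0,a_0+2\rho]$ is at least $w$, and less than $w/2$ of it lies to the left of this segment. Hence $\Prob\{g\leq a_0,\ g'>a_0+2\rho\,|\,\cF_K\}\geq w^2/4$, and
\begin{equation}\label{E}
\Prob(\cE)\geq p:=\epsilon^2/16,\qquad\cE:=\{g'-g>2\rho\}.
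\end{equation}

\paragraph{3$^0$. Separating the values of $g$.} Let $c_\gamma=2^{-3-2/(\gamma-1)}$. We claim the following.
\begin{quote}
$(*)$ If $f,f'$ are finitely valued random variables and $f'-f>2\rho$ on an event $\mathcal A$, then there are sets $U,U'\subset\bR$ at distance at least $2\rho/\gamma$ such that $\Prob(\mathcal A\cap\{f\in U,f'\in U'\})\geq c_\gamma\Prob(\mathcal A)$.
\end{quote}
Partition $\bR$ into cells of length $2\rho(1-1/\gamma)$. Include each cell in $U$ independently with probability $1/2$, and let $U'=\{a:\mathrm{dist}(a,U)\geq2\rho/\gamma\}$. Fix an outcome in $\mathcal A$. At most $2+2/(\gamma-1)$ cells are at distance less than $2\rho/\gamma$ from $f'$, and the cell of $f$ is not among them. So $f\in U$ and $f'\in U'$ with probability at least $c_\gamma$ over the choice of $U$. Averaging over outcomes gives $(*)$.

\paragraph{4$^0$. Averaging within the convex sets.} Assign to each $s\in F$ an index $i(s)$ with $s\in S_{i(s)}$. Let $Z=(i(s),i(s'))$ on $\cE$, and $Z=0$ outside $\cE$. Then $Z$ takes at most $I^2+1\leq I^3$ values. For each value $z$ put
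\[
s_{z,t}=\frac{\bE\{s1_{Z=z}|\cF_t\}}{\Prob\{Z=z|\cF_t\}},\qquad v_{z,t}=\mu(s_{z,t})-c_t,
\]
with $v_{z,t}=0$ when the denominator vanishes. Define $s'_{z,t}$ and $v'_{z,t}$ in the same way from $s'$. All these are bounded Borel functions of $(t,Y_t)$. By convexity of the sets $S_i$, almost surely on $\{Z\neq0\}$,
\begin{equation}\label{avg}
s_{Z,t}\in S,\qquad s'_{Z,t}\in S,\qquad g(s'_{Z,t})-g(s_{Z,t})>2\rho.
\end{equation}
We claim that
\begin{equation}\label{energy}
J:=\bE\int_0^K|v_{Z,t}|^2dt\leq24\ln I.
\end{equation}
Since $v_{Z,t}=\bE\{\mu-c_t|Z,\cF_t\}$, we have $J=\bE\int_0^Kv_{Z,t}^T(\mu-c_t)dt$. By the innovation theorem \cite[Chapter 7]{LS}, $W_t=Y_t-\int_0^tc_udu$ is an $(\cF_t)$-Brownian motion. The process $B$ is a Brownian motion w.r.t.\ $\sigma(s)\vee\cF_t$, and $dW_t-dB_t=(\mu-c_t)dt$. For fixed $z$, put
\[
H_z=\frac12\int_0^Kv_{z,t}^TdW_t-\frac18\int_0^K|v_{z,t}|^2dt,\qquad
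\widetilde H_z=-\frac12\int_0^Kv_{z,t}^TdB_t-\frac18\int_0^K|v_{z,t}|^2dt.
\]
The integrands are bounded and adapted, so $\bE\e^{H_z}=\bE\e^{\widetilde H_z}=1$. Therefore $\bE H_Z\leq\ln\bE\sum_z\e^{H_z}\leq3\ln I$, and likewise $\bE\widetilde H_Z\leq3\ln I$. As $\bE\{H_Z+\widetilde H_Z\}=J/2-J/4$, (\ref{energy}) follows. The same argument with $B'$ in place of $B$ gives (\ref{energy}) for $v'$.

Consequently, $\bE\{|v_{Z,t}|^2+|v'_{Z,t}|^2\}\leq96\ln I/K$ for some $t\leq K/2$. Fix this $t$, and put $r^2=192\ln I/(pK)$. By (\ref{E}) and Markov's inequality, the event
\[
\mathcal A=\{Z\neq0,\ |v_{Z,t}|\leq r,\ |v'_{Z,t}|\leq r\}
\]
has probability at least $p/2$.

\paragraph{5$^0$. The pair (\ref{pair1}).} Writing $Y_K-Y_t$ in terms of $B$ and in terms of $B'$, we get
\begin{equation}\label{GG}
\mu-\mu'=\frac{G'-G}{\sqrt{K-t}},\qquad G=\frac{B_K-B_t}{\sqrt{K-t}},\quad G'=\frac{B'_K-B'_t}{\sqrt{K-t}}.
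\end{equation}
Each of $G$, $G'$ is standard Gaussian conditionally on $\cF_t$; their joint law will not matter.

Fix a path of $Y$ on $[0,t]$, outside the null sets of the above statements, for which the conditional probability of $\mathcal A$ is at least $p/2$. In the rest of this step everything is conditional on this path. Now $c_t$ is a constant, while $u:=s_{Z,t}$, $u':=s'_{Z,t}$ and $\mathcal A$ are determined by $Z$. By (\ref{avg}) and $(*)$, there are $U,U'$ at distance at least $2\rho/\gamma$ such that
\[
\cG=\mathcal A\cap\{g(u)\in U,\ g(u')\in U'\}
\]
has probability at least $c_\gamma p/2$. Let $\pi_1,\pi_2$ be the laws of $u,u'$ given $\cG$. They have the first two properties of an $(r,\Delta)$-pair, with the ball centered at $c_t$.

To bound $\Delta$, take $\phi$ and $\Phi$ as in Lemma \ref{lem:width}, and let
\[
\psi=\int_0^1\nabla\Phi\big(\lambda\mu(u)+(1-\lambda)\mu(u')\big)d\lambda.
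\]
Both $\psi$ and $\cG$ are determined by $Z$, and $\mu(u)-\mu(u')=\bE\{\mu-\mu'|Z\}$. On $\cG$, the vector $\psi$ is an average of gradients of $\Phi$ over points of the ball. Using (\ref{GG}) and Lemma \ref{lem:width}, we obtain
\begin{align*}
\bE\big\{1_\cG[\Phi(\mu(u))-\Phi(\mu(u'))]\big\}
&=\bE\big\{1_\cG\,\psi^T(\mu(u)-\mu(u'))\big\}=\bE\big\{1_\cG\,\psi^T(\mu-\mu')\big\}\\
&\leq\frac2{\sqrt{K-t}}\,\bE\sup_{|a-c_t|\leq r}|G^T\nabla\Phi(a)|\leq4\sqrt{\frac{r^2+1}K}.
\end{align*}
Dividing by $\Prob(\cG)$ and taking the supremum over $\phi$ gives (\ref{pair1}).

\paragraph{6$^0$. The pair (\ref{pair2}).} We return to the unconditional setting of 2$^0$. By (\ref{E}) and $(*)$, there are $U,U'$ at distance at least $2\rho/\gamma$ with $\Prob\{g\in U,g'\in U'\}\geq p_1:=c_\gamma p$. Let $\chi=1$ if $g\in U$, $\chi=2$ if $g\in U'$, and $\chi=0$ otherwise. Put $w_t(j)=\Prob\{\chi=j|\cF_t\}$. By Jensen's inequality, for every $t\leq K$,
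\[
\bE\min[w_t(1),w_t(2)]\geq\bE\min[w_K(1),w_K(2)]\geq\bE\{w_K(1)w_K(2)\}\geq p_1.
\]
So $\min[w_t(1),w_t(2)]\geq p_1/2$ with probability at least $p_1/2$.

The segment $[K/2,K]$ contains at least $K/4$ consecutive unit segments, and the entropy of $\chi$ is at most $\ln3$. By the chain rule, there is $t\geq K/2$ for which the mutual information of $\chi$ and $Y_{t+1}-Y_t$ given $\cF_t$ is at most $4\ln3/K$. Also $\bE|\mu-c_t|^2\leq\bE|\mu-Y_t/t|^2\leq2m/K$. By Markov's inequality, for some path of $Y$ on $[0,t]$ we have simultaneously
\[
w_t(1),w_t(2)\geq\frac{p_1}2,\qquad\sum_jw_t(j)\,\mathrm{KL}(P_j\|P)\leq\frac{O(1)}K,\qquad\bE\{|\mu-c_t|^2|\cF_t\}\leq\frac{O(1)m}K.
\]
Here $P$ is the law of $\mu+\xi$ under the posterior, and $P_j$ is its law under the posterior conditioned on $\chi=j$.

Pinsker's inequality gives $\TV(P_1,P_2)\leq O(1)/\sqrt K$. For suitable $r^2=O(1)m/K$, each of the two conditioned posteriors gives mass at most $\eta/8$ to $\{|\mu-c_t|>r\}$. Conditioning them further on $\{|\mu-c_t|\leq r\}$ yields a pair satisfying (\ref{pair2}). \qed

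\subsection{Proofs of Lemma \ref{lem:chain} and Proposition \ref{prop:main}(ii)}\label{A:lower}
\paragraph{1$^0$. Choosing the links.} Draw all vectors of all links independently, those in block $t$ uniformly from $\{\pm n_t^{-1/2}\}^{n_t}$. Block $t$ contains $M_t+M_{t+1}\leq4\e^{32h_t}$ vectors. By Hoeffding's inequality, a given pair of them has inner product larger than $\kappa_t$ in absolute value with probability at most $2\e^{-100h_t}$. Since $\sum_t16\e^{-36h_t}<1/2$, with probability greater than $1/2$,
\begin{equation}\label{orth}
\hbox{for every $t$, all pairwise inner products in block $t$ are at most $\kappa_t$ in absolute value.}
\end{equation}

Let $Q_t$ be the law of $\frac12\sqrt{h_t}\,\zeta+\xi$ with $\zeta$ uniform on $\{\pm n_t^{-1/2}\}^{n_t}$. Let $\widehat P_t$ be the law of blocks $t-1$ and $t$ of $\mu+\xi$ when they are filled by a uniformly chosen vertex $p^t$, absent blocks being omitted. Lemma \ref{lem:sample} with $r^2\leq h_t/2$ and $N=M_t$ gives
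\[
\bE\,\TV(\widehat P_t,Q_{t-1}\otimes Q_t)\leq\tfrac12\e^{-h_t/4}.
\]
These bounds sum to at most $\e^{-h/4}$. So with probability at least $1/2$,
\begin{equation}\label{cover}
\sum_{t=0}^{D+1}\TV(\widehat P_t,Q_{t-1}\otimes Q_t)\leq2\e^{-h/4}.
\end{equation}
Fix links satisfying both (\ref{orth}) and (\ref{cover}).

\paragraph{2$^0$. Claim (a).} Choose the vertices $p^t$ uniformly and independently. The resulting blue and red laws of $\mu+\xi$ are $\bigotimes_{t\ \rm even}\widehat P_t$ and $\bigotimes_{t\ \rm odd}\widehat P_t$. Comparing each with $Q_0\otimes\dots\otimes Q_D$ and using (\ref{cover}), we see that their $\TV$-distance is at most $2\e^{-h/4}<1-2\epsilon$. Lemma \ref{lem:lecam} gives $\Risk^*(1)\geq1/2$, and the constant estimate $1/2$ attains this value.

\paragraph{3$^0$. Claim (b).} Block $t$ of the observation is $y_t=\sqrt{e_t}\,u_t+\xi_t$, where $e_t=h_t/(4\theta)$. The statistic $R_t=(|y_t|^2-n_t)/e_t$ has mean $|u_t|^2$ and variance $(2n_t+4e_t|u_t|^2)/e_t^2\leq3n_t/e_t^2$.

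When $D\geq1$, call a signal {\sl plausible} if its blocks satisfy $\big|\,|u_t|^2-R_t\big|\leq\kappa_t/2$ for all $t$. When $D=0$, call every signal plausible. For $D\geq1$, Chebyshev's inequality and $\kappa_t\geq2^{-t}/40$ show that the true signal fails to be plausible with probability at most
\[
\sum_t\frac{12n_t}{e_t^2\kappa_t^2}\leq\sum_t\frac{192\cdot201\,\theta^2}{h_t\kappa_t^4}\leq10^{11}\,\frac{\theta^2}h\sum_t2^{-t}\leq\frac\epsilon4.
\]

Suppose that a blue signal $u$ and a red signal $u'$ are both plausible. Together they specify vectors $p^0,\dots,p^{D+1}$. One of $u_t,u'_t$ is filled by $p^t$, and the other by $p^{t+1}$. By (\ref{orth}), their squared norms are within $\kappa_t$ of $|p^t|^2$ and $|p^{t+1}|^2$, respectively, and $|u_t^Tu'_t|\leq\kappa_t$. For $t<D$, plausibility gives $\big|\,|u_t|^2-|u'_t|^2\big|\leq\kappa_t$, whence
\[
|p^{t+1}|^2\geq|p^t|^2-3\kappa_t.
\]
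Since $|p^0|=1$ and $\sum_t\kappa_t\leq1/10$, we get $|p^D|^2\geq0.7$. As $\kappa_D\leq1/20$,
\begin{equation}\label{far}
|u_D-u'_D|^2\geq|p^D|^2+|p^{D+1}|^2-4\kappa_D\geq1/2.
\end{equation}

Given a set $F$ of at most $k$ signals, output the value of $g$ at the plausible member of $F$ which minimizes $|y_D-\sqrt{e_D}\,u_D|$ (output 0 if there is none). Suppose that the true signal is plausible and the output is wrong. Then some member of $F$ which is related to the true signal by (\ref{far}) fits $y_D$ at least as well as the true signal does. For each fixed such member, this has probability at most $\exp\{-e_D/16\}$. The union bound gives
\[
k\exp\{-h_D/(64\theta)\}\leq k^{1-1/(64c_1)}\leq\epsilon/4.
\]
Lemma \ref{lem:chain} is proved.

\paragraph{4$^0$. Proposition \ref{prop:main}(ii).} Let $\theta=K/\bar K$, $\ell=\ln I$, and $c\leq1/2$. From $1<\theta\leq c\Theta$ we get $\Theta\geq2$, and therefore
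\[
\theta\leq2cm/\ln k,\qquad\theta\leq4c\max[\ell/\ln k,\sqrt\ell].
\]
Put $h=\min[m,\ell]/C_0$. Since $\theta>1$, these inequalities force $h$ to be as large as we wish when $c$ is small. So we may assume that $h$ is admissible in Lemma \ref{lem:chain} and that $M_0+1\leq I$. There are two cases.
\begin{itemize}
\item If $m\leq\ell$ or $\ell/\ln k\geq\sqrt\ell$, take $D=0$. Then $\theta\ln k\leq4c\min[m,\ell]=4cC_0h$.
\item Otherwise, take the largest $D$ with $C_0h_D\leq m$. Then $\theta^2\leq16c^2C_0h$ and $\theta\ln k\leq2cm\leq64cC_0h_D$.
\end{itemize}
For small $c$, Lemma \ref{lem:chain} applies in both cases, and the dimension is at most $m$. It remains to add zero coordinates, to repeat sets until there are $I$ of them, and to divide $\mu$ by $\sqrt K$. \qed

\subsection{Proof of Proposition \ref{prop:star}}\label{A:star}
\paragraph{1$^0$.} Move the common point to the origin, so that $\lambda S\subset S$ for $0<\lambda\leq1$. The problem on $\lambda S$ with $K/\lambda^2$ observations is the problem on $S$ with $K$ observations, with the target multiplied by $\lambda$. Hence $\lambda\Risk^*(K)\leq\Risk^*(K/\lambda^2)$. Take $\lambda^{-2}=C(\epsilon,2)\Theta$ and apply Proposition \ref{prop:main}(i).

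\paragraph{2$^0$.} Let $\theta=c\Theta$, with $c$ from Proposition \ref{prop:main}(ii). If $\theta\leq1$, any problem with a common point and positive risk proves the converse. Otherwise, take the problem built in Section \ref{A:lower} for $\bar K=K/\theta$, and replace each $S_i$ by
\[
\{([\lambda\mu;\lambda\Lambda],\lambda g):(\mu,g)\in S_i,\ 0\leq\lambda\leq1\},
\]
where $\Lambda$ is large. These sets are convex and contain the origin. The signals with $\lambda=1$ show that $\Risk^*(K)\geq1/2$.

A $k$-point subproblem is generated by a set $F$ of at most $k$ old signals. The last coordinate of the observation gives an estimate $\widehat\lambda$, independent of the other coordinates, with $\widehat\lambda-\lambda\sim\cN(0,1/(K\Lambda^2))$. If $\widehat\lambda\leq\theta^{-1/2}$, output 0. Otherwise, multiply the other coordinates by $\theta^{-1/2}/\widehat\lambda<1$, and add independent Gaussian noise to restore unit variance. Given $\widehat\lambda$, the result has the law $\cN((\lambda/\widehat\lambda)\sqrt{\bar K}\mu,I_m)$. Apply to it the rule of Lemma \ref{lem:chain}(b) for $F$, and multiply the answer by $\widehat\lambda$.

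As $\Lambda\to\infty$, this law approaches $\cN(\sqrt{\bar K}\mu,I_m)$ in $\TV$, in probability and uniformly over the signals. So for large $\Lambda$ the estimate is $(2\theta^{-1/2},\epsilon)$-reliable on the subproblem. Thus $\Risk^{(k)}(K)\leq2\theta^{-1/2}$. \qed

\subsection{Proof of Proposition \ref{prop:hard}}\label{A:hard}
We use \cite[Theorem 1.3]{Lin}, in the form recorded in \cite[Theorem 2.4]{ChL}.
\begin{quote}
Let $q+1$ be divisible by 6, let $q'=\binom q2$, and let $\lceil n^{6/(q+6)}\rceil>(q+6)!$. There is one polynomial time algorithm which, given $q$ and an $n$-vertex graph, builds a bipartite graph with parts $V_1,V_2$ such that:
\begin{itemize}
\item if the given graph has a $q$-clique, some $q'$ vertices of $V_1$ have at least $n^{6/(q+1)}$ common neighbors;
\item if it has none, any $q'$ vertices of $V_1$ have at most $(q+1)!$ common neighbors.
\end{itemize}
\end{quote}
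Fix such a $q$; other clique sizes reduce to these by adding universal vertices. We may assume that $n$ is large in terms of $q$, since smaller graphs are handled by enumeration. Delete the vertices of $V_2$ with fewer than $q'$ neighbors. If none is left, there is no clique. Put $\alpha=2$ in the Gaussian o.s.\ and $\alpha=1$ in the Poisson o.s.

\paragraph{1$^0$. The sets.} Let
\[
\Pi_0=\Big\{p\in[0,1]^{V_1}:\sum_ap_a=q'\Big\},\qquad\Pi_b=\{p\in\Pi_0:p_a=0\hbox{ unless $a$ is adjacent to $b$}\},\quad b\in V_2.
\]
For $b\in V_2$, let $e_b$ be the $b$-th basis vector of $\bR^{V_2}$ and $g_b=1$. Let $e_0=0$ and $g_0=0$. With $\mathbf 1$ denoting all-ones vectors, and $\Lambda$ a large integer, put for $t\geq0$
\[
S_b(t)=\big\{\big(\mathbf 1+t[\Lambda p;\mathbf 1+e_b],\ tg_b\big):p\in\Pi_b\big\},\qquad b\in V_2\cup\{0\}.
\]
The sets $S_b(t)$, and also the sets $\bigcup_{0\leq t\leq t_1}S_b(t)$, are explicitly given polytopes. The latter share the point $(\mathbf 1,0)$. The number of sets satisfies $I\leq n^{a_0}$ for an absolute constant $a_0$.

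\paragraph{2$^0$. There is a clique.} Let $p$ be the indicator vector of $q'$ vertices with $M\geq n^{6/(q+1)}$ common neighbors. It defines one signal in $S_0(t)$, and one in $S_b(t)$ for each common neighbor $b$. Under the first signal, the likelihood ratios of the other $M$ are independent. Their second moments are $\e^{Kt^2}$ in the Gaussian o.s.\ and $\e^{Kt^2/(1+t)}$ in the Poisson o.s. So the $\chi^2$-divergence of their uniform mixture from the law of the first signal is at most $\e^{Kt^\alpha}/M$. By Lemma \ref{lem:lecam}, for large $n$, every problem containing all the sets $S_b(t)$ satisfies
\begin{equation}\label{yes}
Kt^\alpha\leq\frac{\log_2n}{q+1}\quad\Rightarrow\quad\Risk^*(K)\geq t/2.
\end{equation}

\paragraph{3$^0$. There is no clique.} Let $t_0=\lceil36(q+1)!/\epsilon\rceil$. Consider one observation $\omega$ of a signal from $S_b(t)$, where $t\leq n$. In both o.s.'s, the variance of each entry of $\omega$ is at most its mean. We choose $\Lambda$, polynomial in $n$, so that Chebyshev's inequality gives each of the following two statements with probability at least $1-\epsilon/3$.
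\begin{itemize}
\item The statistic $\widehat t=\sum_{a\in V_1}(\omega_a-1)/(\Lambda q')$ satisfies $|\widehat t-t|\leq1$.
\item If $t\geq1$, the $q'$ largest entries $\omega_a$, $a\in V_1$, all have $p_a>0$.
\end{itemize}
For the second statement, note that at least $q'$ entries of any $p\in\Pi_0$ are at least $1/|V_1|$. The corresponding $\omega_a$ have means at least $\Lambda/|V_1|$, while the entries with $p_a=0$ have mean 1.

The $q'$ selected vertices have at most $(q+1)!$ common neighbors. Let $\widehat\chi=1$ if $\omega_{b'}>1+\frac32\widehat t$ for one of these neighbors $b'$, and $\widehat\chi=0$ otherwise. Suppose that $t\geq t_0$ and that both statements above hold. If $b\neq0$, then $b$ is one of the common neighbors. The entries $\omega_{b'}$, $b'\in V_2$, are independent of the entries indexed by $V_1$. Their means, $1+2t$ for $b'=b$ and $1+t$ otherwise, lie on the correct side of the threshold, at distance at least $(t-3)/2$. So the conditional probability that $\widehat\chi\neq g_b$ is at most
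\[
(q+1)!\,\frac{4(1+2t)}{(t-3)^2}\leq\frac{12(q+1)!}t\leq\frac\epsilon3.
\]
Consequently, with probability at least $1-\epsilon$,
\begin{equation}\label{no}
|\widehat t-t|\leq1,\quad\hbox{and}\quad\widehat\chi=g_b\hbox{ if }t\geq t_0.
\end{equation}

\paragraph{4$^0$. Conclusion.} For (i), use the sets $S_b(t_0)$, with $K=\lfloor\log_2n/((q+1)t_0^\alpha)\rfloor$ and $\nu=1/4$. Since $\theta(I)=o(\ln I)$ and $I\leq n^{a_0}$, we have $K\geq\theta(I)$ for large $n$. If there is a clique, (\ref{yes}) gives $\Bnd\geq1/2$. If there is none, the estimate $t_0\widehat\chi$ shows by (\ref{no}) that $\Risk^*(1)=0$, and (\ref{bnd}) gives $\Bnd\leq1/4$.

For (ii), use the sets $\bigcup_{0\leq t\leq t_1}S_b(t)$ with $t_1=\lfloor(\log_2n/(q+1))^{1/\alpha}\rfloor$, and take $K=\nu=1$. If there is a clique, (\ref{yes}) gives $\Bnd\geq t_1/2$. If there is none, (\ref{no}) shows that the estimate $\widehat t\,\widehat\chi$ is $(t_0+1,\epsilon)$-reliable. Then $\Bnd\leq(t_0+1)\theta(I)+1$, which is less than $t_1/2$ for large $n$ when $\theta(I)=o((\ln I)^{1/\alpha})$.

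In both cases, for every fixed $q$, we decide the $q$-clique problem in time $O(n^a)$ with $a$ independent of $q$. This contradicts (H). \qed

\subsection{Proof of Proposition \ref{prop:alg}}\label{A:alg}
Decreasing $\gamma$, we may assume it rational. Fix a rational $\eta>0$ with $5\eta<1-2\epsilon$, and let $C$ be the constant of Lemma \ref{lem:witness}. Put $N=\lfloor k/2\rfloor$ and $\theta_0=C(1+\ln I/\ln k+\sqrt{\ln I})$. Compute a rational $\sigma>0$ with $K/(4\theta_0)\leq\sigma^2\leq K/\theta_0$.

\paragraph{1$^0$. The convex programs.} For a tuple $w=(w_1,\dots,w_{2N})$ of vectors, let $\Delta(w)$ be the $\TV$-distance between the uniform mixtures of the laws of $w_a+\xi$ over $a\leq N$ and over $a>N$. This quantity has two properties.
\begin{itemize}
\item Moving every $w_a$ by at most $\eta'$ changes $\Delta$ by at most $\eta'$.
\item If a matrix $L$ has spectral norm $\|L\|\leq1$, then $\Delta(Lw_1,\dots,Lw_{2N})\leq\Delta(w)$. Indeed, the randomized map $y\mapsto Ly+(\mathrm{Id}-LL^T)^{1/2}\xi$ carries the old mixtures to the new ones.
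\end{itemize}
By compactness, there is a finite list $\mathcal W$ of rational tuples in $\bR^{2N}$, each with $\Delta\leq2\eta$, such that every tuple in $\bR^{2N}$ with norms at most $2\sqrt{\ln k}$ and $\Delta\leq\eta$ is within $\eta$, vector by vector, of a member of $\mathcal W$. The list depends only on $k$ and $\eta$, and is built into the algorithm.

Given $d>0$, a tuple $w\in\mathcal W$, indices $i_1,\dots,i_{2N}\leq I$ and signs $\varsigma_{ab}=\pm1$, consider the problem
\[
\min_{s_1,\dots,s_{2N},\,L}\left\{\max_a\big|\sigma(\mu(s_a)-\mu(s_1))-Lw_a\big|:\
\begin{array}{l}s_a\in S_{i_a},\quad L\in\bR^{m\times2N},\quad\|L\|\leq1,\\
\varsigma_{ab}(g(s_a)-g(s_b))\geq2d\ \hbox{ for }a\leq N<b\end{array}\right\}.
\]
Here an explicit Lipschitz convex function is minimized over the product of a rational polytope and a spectral norm ball. Feasibility can be decided, and the value found within $\eta$, in polynomial time by the ellipsoid method \cite{GLS}. Let $\Psi(d)$ be the least value over all choices of $w$, indices and signs, infeasible problems having the value $+\infty$. For fixed $k$ there are $O(I^k)$ choices. We compute $\Psi(d)$ within $\eta$, {\sl accept} $d$ if the result is at most $2\eta$, and {\sl reject} it otherwise.

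\paragraph{2$^0$. If $d$ is accepted, then $\Risk^*(\sigma^2)\geq d$.} Indeed, in this case $\Psi(d)\leq3\eta$. By the two properties of $\Delta$ and its invariance under translations, the corresponding signals satisfy $\Delta(\sigma\mu(s_1),\dots,\sigma\mu(s_{2N}))\leq5\eta$. Now apply Lemma \ref{lem:lecam}.

\paragraph{3$^0$. If $d$ is rejected, then $\Risk^*(K)\leq\gamma d$.} Otherwise, Lemma \ref{lem:witness} applies with $\rho=\gamma d$ and $\bar K=\sigma^2$, and yields signals which satisfy the constraints for suitable indices and signs. The vectors $\sigma(\mu(s_a)-\mu(s_1))$ have norms at most $2\sqrt{\ln k}$ and span a space of dimension at most $2N$. So they equal $L\widetilde w_a$, where $\widetilde w$ is an isometric copy of this tuple in $\bR^{2N}$ and $\|L\|\leq1$. We have $\Delta(\widetilde w)\leq\eta$. A member of $\mathcal W$ within $\eta$ of $\widetilde w$ shows that $\Psi(d)\leq\eta$, so that $d$ is accepted.

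\paragraph{4$^0$.} Every $d>\max_S|g|$ is rejected. Bisection therefore finds, in polynomially many steps, numbers $d_-<d_+\leq d_-+\nu/\gamma$ such that $d_+$ is rejected and $d_-$ is either accepted or zero. Put $\Bnd=\gamma d_+$. By 2$^0$ and 3$^0$,
\[
\Risk^*(K)\leq\Bnd\leq\gamma\,\Risk^*(\sigma^2)+\nu.
\]
If $K\geq4\theta_0\bar K$, then $\sigma^2\geq\bar K$. Thus (\ref{bnd}) holds with loss $4\theta_0$. \qed

\end{document}
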